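# Sound and complete learning of sparse high-dimensional ancestral graphs from tests of bounded order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colombo, Maathuis, Kalisch and Richardson proved that the RFCI algorithm is sound in the presence of latent and selection variables, and consistent for sparse Gaussian models. They asked whether its edge marks are maximally informative. We show that, relative to the tests it performs, they are not: on $p$ variables, RFCI can fail to direct $p-8$ edges whose directions follow from those tests.

We then strengthen their soundness and consistency theorems. Suppose that the distribution is faithful to a maximal ancestral graph in which each vertex has at most $k$ parents or undirected neighbors. For every $K\ge k$, our algorithm performs at most $2p^{2k+4}$ tests, each conditioning on at most $K$ variables. Its output is sound, and complete relative to *all* tests of this kind.

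For Gaussian data whose nonzero partial correlations of order at most $K$ have absolute value at least $c$, this output is recovered from $O((k+1)c^{-2}\log p)$ observations, however large $K$ is. No bound on degrees, Possible-D-SEP sets or eigenvalues is needed. If $K\ge 2k+8c^{-2}$, the output is the complete partial ancestral graph. Under the assumptions used for RFCI, no uniformly sound procedure can reliably remove an edge or resolve a mark that our algorithm leaves.

## 1. Introduction

We study how much causal structure can be recovered from a high-dimensional sample when some variables are hidden and others were used to select the sample. Section 1.1 recalls the guarantees of Colombo et al. [5], and Section 1.2 reviews related work. Our results are summarized in Section 1.3.

### 1.1. The guarantees for FCI and RFCI

A directed acyclic graph (DAG) with latent and selection variables induces a maximal ancestral graph (MAG) on the observed variables [8]. Under faithfulness, conditional independence determines this MAG up to Markov equivalence. The FCI algorithm [10] returns the complete partial ancestral graph (PAG), which displays all marks shared by the equivalence class [15]. To do so, it searches through the subsets of Possible-D-SEP sets, which can be large in sparse graphs.

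RFCI omits this search and remains sound [5, Theorem 3.2]. For Gaussian data, it is consistent for its own oracle output under the following main conditions [5, Theorem 4.1]. The initial skeleton has degree $q_n=O(n^{1-b})$. Partial correlations of order at most $q_n$ stay away from $\pm1$. The nonzero ones are at least of size $n^{-d}$, where $d<b/2$.

For the complete PAG, [5, Theorem 4.2] replaces $q_n$ by the size $r_n$ of the largest Possible-D-SEP set. Thus one theorem has the weaker sparsity condition and the other has the stronger conclusion. Completeness of RFCI is posed as an open problem in [5, Section 6].

### 1.2. Related work

Anytime FCI [9] limits the size of the conditioning sets and is sound. Kocaoglu [7] described the information in tests of bounded order by a closure graph, for DAGs without latent or selection variables. Our target is an adaptation of his construction.

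The FCI+ algorithm of Claassen, Mooij and Heskes [3] finds the complete PAG with polynomially many oracle tests when the degree is bounded. It builds conditioning sets by repeatedly adjoining known separating sets, an idea that we borrow. Its analysis does not bound the size of these sets and gives no statistical guarantee.

The consistency results of [5] have been extended to order-independent algorithms [4] and nonparametric tests [1]. For FCI, these extensions keep the condition on Possible-D-SEP sets. Local FCI [2] avoids that condition and allows hubs. It assumes instead local separation and spectral bounds, and for completeness also a condition on discriminating paths. These assumptions are not comparable with those of [5].

### 1.3. New contributions

For each order $K$ we define a PAG $\mathcal P_K$ that is sound, and complete relative to all tests of order at most $K$. We compute it by a new algorithm, *Order-complete FCI* (OFCI), with a bound on the number of tests that does not depend on $K$ (Section 3.1). In Section 3.2 we show that RFCI misses information contained in its own tests.

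Our main result, Theorem 4.2, is the consistency of OFCI for $\mathcal P_{K_n}$ in the whole range $d<b/2$. Here $b$ is determined only by the largest number $k_n$ of parents or undirected neighbors in the true MAG. The lower bound on partial correlations is assumed up to an order $K_n\ge k_n$, which may grow arbitrarily fast. The upper bound is dropped. There are three notable cases.

- Under the assumptions of [5, Theorem 4.1], take $K_n=q_n$. The estimated graph contains all the information in the output of RFCI, and sometimes much more. Section 4.3 shows that it is the limit of uniformly sound inference under those assumptions.
- Under the assumptions of [5, Theorem 4.2], take $K_n=r_n$. The estimated graph is the complete PAG.
- If the lower bound $c_n$ holds up to order $2k_n+8c_n^{-2}$, we obtain the complete PAG with no condition on $q_n$ or $r_n$. This uses a bound on separating sets in Gaussian models (Section 3.3).

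One could also find $\mathcal P_K$ by trying all sets of size at most $K$. The usual union bound would then require $n\gg Kc^{-2}\log p$, which in the third case restricts us to $d<1/4$. OFCI replaces $K$ by $k+1$ in this requirement.

All proofs are in the Appendix.

## 2. Preliminaries

Section 2.1 fixes notation and Section 2.2 states the known results that we use. Section 2.3 recalls the first step of FCI and RFCI.

### 2.1. Graphical definitions

An *ancestral graph* is a simple graph with edges $\to$, $\leftrightarrow$ and $-$ such that there is no directed cycle, no vertex is an ancestor of one of its spouses, and no endpoint of an undirected edge has a parent or a spouse. We write $\operatorname{pa}$, $\operatorname{sp}$, $\operatorname{ne}$, $\operatorname{an}$ and $\operatorname{de}$ for parents, spouses, neighbors, ancestors and descendants. *Neighbor* always refers to an undirected edge. Each vertex is its own ancestor and descendant.

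The *boundary* of $x$ is
$$\operatorname{bd}(x)=\operatorname{pa}(x)\cup\operatorname{ne}(x).$$
The *anterior set* $\operatorname{ant}(A)$ is the smallest superset of $A$ that contains the boundary of each of its members.

A vertex *has an arrowhead* if it has a parent or a spouse. If such a vertex is in $\operatorname{ant}(y)$, then it is an ancestor of $y$. Consequently, a vertex of $\operatorname{ant}(y)$ that is adjacent to $y$ lies in $\operatorname{bd}(y)$.

A *walk* may repeat vertices, and a *path* may not. An interior occurrence of a vertex is a *collider* if both incident edges have an arrowhead there, and a *noncollider* otherwise. By following tails, one sees that every vertex on a walk is anterior to an endpoint or to a collider.

A path between $x$ and $y$ is *m-connecting* given $Z\not\ni x,y$ if its noncolliders are outside $Z$ and its colliders are in $\operatorname{an}(Z)$. If there is no such path, $Z$ *separates* $x$ and $y$. An ancestral graph is a MAG if every nonadjacent pair can be separated.

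We write $\mathcal H[A]$ for an induced subgraph. The undirected graph $\mathcal H[A]^a$ joins two vertices when $\mathcal H[A]$ has a path between them with no noncolliders.

### 2.2. Probabilistic and causal interpretation

Let $\mathcal G$ be a DAG with observed, latent and selection variables $\mathbf X$, $\mathbf L$ and $\mathbf S$, where $|\mathbf X|=p\ge2$. Let $\mathcal M$ be its MAG. On an edge between $x$ and $y$, a tail at $x$ is *valid* if $x\in\operatorname{an}(\mathcal G,\{y\}\cup\mathbf S)$, and an arrowhead is valid otherwise. All marks of $\mathcal M$ are valid.

We assume *faithfulness*: the conditional independences of $\mathbf X$ given $\mathbf S$ are exactly the separations in $\mathcal M$. The *order* of a test or a partial correlation is the number of observed variables conditioned on. Gaussian distributions are always nonsingular.

Facts (F1)–(F4) are from Richardson and Spirtes [8], and (F5) is from Zhang [15].

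**(F1)** In an ancestral graph $\mathcal H$, a set $Z$ separates $x$ and $y$ if and only if it meets every path between them in $\mathcal H[\operatorname{ant}(\{x,y\}\cup Z)]^a$.

Let $A=\operatorname{ant}(\{x,y\})$. It follows that if $Z$ separates $x$ and $y$, then so does every set between $Z\cap A$ and $A\setminus\{x,y\}$.

**(F2)** For a MAG $\mathcal H$ and a vertex set $U$, there is a MAG on $U$ with the same separations among the vertices of $U$. In it, $u$ and $v$ are adjacent exactly when no subset of $U$ separates them in $\mathcal H$. The mark at $u$ is a tail exactly when $u\in\operatorname{ant}(\mathcal H,v)$.

**(F3)** Every MAG is the MAG of some DAG with latent and selection variables. If observed vertices satisfy $u\in\operatorname{an}(\mathcal G,v)\setminus\operatorname{an}(\mathcal G,\mathbf S)$, then $u\in\operatorname{ant}(\mathcal M,v)$.

**(F4)** The covariance matrices of the Gaussian distributions that are Markov to a MAG form the image of an open convex parameter set under a rational map. There is one parameter for each vertex and each edge. The parameter of a bidirected edge is an error covariance.

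**(F5)** Given the skeleton of a MAG and one separating set for each nonadjacent pair, the v-structure rule and rules (R1)–(R10) of [15] produce its complete PAG. A mark of this PAG is a circle exactly when it varies within the Markov equivalence class. A construction in [15] turns the PAG into a member of the class.

### 2.3. The initial skeleton

The *skeleton search* starts from the complete graph. At level $\ell=0,1,\dots$, it visits each ordered adjacent pair $(x,y)$. It tests this pair given the $\ell$-subsets of the other vertices currently adjacent to $x$. When it finds an independence, it deletes the edge at once and stores the conditioning set as $\operatorname{sepset}(x,y)$.

Let $\mathcal C_1$ be the final graph and let $q$ be its maximum degree. With an oracle, the search has three elementary properties.

**(S1)** Each stored set is inclusion-minimal, because its proper subsets were tested at earlier levels. By (F1), it lies in $\operatorname{ant}(\{x,y\})$.

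**(S2)** Every test has order at most $q$. Indeed, the last deletion and all later tests use subsets of final adjacency sets, and the level never decreases.

**(S3)** No edge of $\mathcal M$ is deleted. Hence $|\operatorname{bd}(x)|\le q$, and a pair $x,y$ separated by $\operatorname{bd}(x)$ is deleted by level $|\operatorname{bd}(x)|$.

RFCI continues from $\mathcal C_1$ with the rules in (F5). Before using an unshielded triple or a discriminating path with endpoints $s,s'$, it tests the edges on it given subsets of $\operatorname{sepset}(s,s')$. These tests are its only means of deleting further edges, and any newly stored set is a subset of an old one. Thus all its tests have order at most $q$.

## 3. Oracle version of the algorithm

Throughout this section, $k$ and $K$ are integers satisfying
$$\max_x|\operatorname{bd}(\mathcal M,x)|\le k\le K. \tag{3.1}$$
The numbers of children and spouses are unrestricted.

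**Definition 3.1.** The graph $\mathcal M_K$ is obtained from $\mathcal M$ by adding $x\leftrightarrow y$ for every nonadjacent pair with no separating set of size at most $K$. It is a MAG by Lemma A.3. The *order-$K$ PAG* $\mathcal P_K$ is its complete PAG.

**Theorem 3.1.** *Under (3.1), the following hold.*

1. *Two vertices are nonadjacent in $\mathcal P_K$ exactly when a set of size at most $K$ separates them in $\mathcal M$.*
2. *Every tail and arrowhead of $\mathcal P_K$ is valid for $\mathcal G$.*
3. *For each circle of $\mathcal P_K$, there are two DAGs that give the same answers as $\mathcal G$ to all tests of order at most $K$. A tail is valid for one of them, and an arrowhead for the other.*
4. *Suppose $K\ge q$. Every edge removed by RFCI is absent from $\mathcal P_K$. Every tail or arrowhead returned by RFCI is valid for all DAGs whose MAG has complete PAG $\mathcal P_K$. In particular, it appears in $\mathcal P_K$ whenever its edge does.*

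Section 3.1 explains how to compute $\mathcal P_K$, and Section 3.2 gives two examples. Section 3.3 gives conditions under which $\mathcal P_K$ is the output of FCI.

### 3.1. The OFCI algorithm

To examine an edge between $x$ and $y$, we guess their boundaries and close the guess under known separating sets, as in [3]. The resulting set $U$ may be too large to condition on. We therefore suppose, without testing, that it separates the pair. This determines a hypothetical equivalence class on $U$. We compute a smallest separating set in that class and test only this set.

> **Algorithm 3.1 (OFCI, with parameters $k\le K$).**
>
> **Step 1.** Run the skeleton search up to level $k$. Call the current graph $\mathcal C$.
>
> **Step 2.** Go through all edges $xy$ of $\mathcal C$, and all sets $B_x\subseteq\operatorname{adj}(\mathcal C,x)\setminus\{y\}$ and $B_y\subseteq\operatorname{adj}(\mathcal C,y)\setminus\{x\}$ of size at most $k$.
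>
> (a) Let $U$ be the smallest superset of $\{x,y\}\cup B_x\cup B_y$ that contains $\operatorname{sepset}(u,v)$ whenever $u,v\in U$ are nonadjacent in $\mathcal C$.
>
> (b) Apply (F5) to $\mathcal C[U]$ without the edge $xy$. Use the stored separating sets, and use $U\setminus\{x,y\}$ for the pair $x,y$. In the resulting MAG, find a separating set $Z$ of minimum size for $x,y$. If no MAG results, or if $|Z|>K$, go to the next choice.
>
> (c) Test $x$ and $y$ given $Z$. If they are independent, remove single elements from $Z$ for as long as some removal preserves independence. Then store $Z$, delete the edge and restart Step 2.
>
> **Step 3.** When Step 2 ends without a deletion, orient $\mathcal C$ by the rules in (F5) and return it.

All choices are made in a fixed order. Part (b) uses no tests. By (F1), finding $Z$ is a minimum vertex cut problem; see [13]. The pruning in part (c) follows [3, 11].

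**Theorem 3.2.** *Under faithfulness and (3.1), the oracle version of OFCI returns $\mathcal P_K$. It performs at most $2p^{2k+4}$ tests, all of order at most $K$. If Step 1 leaves $m$ edges and maximum degree $\Delta$, then at most $m^24^{\Delta}+mK^2$ tests follow Step 1.*

**Remark 3.1.** Take $k=K=q$. By (S2), Step 1 is then the first step of RFCI, which already performs at least $\binom p2$ tests. Since $m\le pq/2$, OFCI needs at most a constant multiple of the tests of RFCI when $q$ is fixed.

### 3.2. Examples

**Example 1.** We extend Example 1 of [5]. For $t\ge1$, let $\mathcal M$ have the $p=t+8$ vertices $x,y,z,u,v,g,h,w_0,\dots,w_t$ and the edges
$$
\begin{gathered}
u\leftarrow z\to v,\qquad x\leftrightarrow u\to y,\qquad y\leftrightarrow v\to x,\\
x\to g\to h,\qquad u\to h,\qquad v\to h,\qquad z\to h,\\
x\leftrightarrow w_0\leftrightarrow y,\qquad w_0\to w_1\to\cdots\to w_t .
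\end{gathered}
$$
An underlying DAG is obtained by replacing each bidirected edge by a latent common cause.

The skeleton search finds that $\{u,v,z\}$ separates $h$ and $y$. This forces $w_0$ to be a collider between $x$ and $y$. However, RFCI retains an edge between $x$ and $y$, which hides the collider.

**Theorem 3.3.** *In Example 1, the oracle version of RFCI places no arrowhead at any of $w_0,\dots,w_t$, whatever the order of its operations. Yet every MAG that agrees with the tests of its skeleton search contains $w_0\to w_1\to\cdots\to w_t$. These edges are directed in $\mathcal P_q$.*

**Example 2.** Tests of order $q$ need not determine the complete PAG. Fix $j\ge2$, and for $1\le i,l\le j$ take the edges
$$x\leftrightarrow u_i\to y,\qquad y\leftrightarrow v_l\to x,\qquad u_i\leftarrow z_{il}\to v_l .$$
By Lemma A.2, every nonadjacent pair other than $x,y$ is separated by a boundary. By (F1), $x$ and $y$ are separated by the set of all other vertices.

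Any set separating $x$ and $y$ must contain every $u_i$ and $v_l$, and hence every $z_{il}$. It therefore has size $j^2+2j$. The edges from $z_{il}$ to $x$ and $y$ are deleted by level $j$, so the skeleton search retains $xy$. Thus $q=2j+1<j^2+2j$, and the edge $xy$ is present in $\mathcal P_q$.

### 3.3. A class of models on which OFCI and FCI agree

If every nonadjacent pair has a separating set of size at most $K$, then $\mathcal M_K=\mathcal M$. For Gaussian distributions, a lower bound on partial correlations implies this once $K$ is large enough.

**Theorem 3.4.** *Let a Gaussian distribution be faithful to $\mathcal M$, and assume (3.1). Suppose that every nonzero partial correlation of order at most $K$ has absolute value at least $c\in(0,1]$. If*
$$K\ge 2k+8c^{-2},$$
*then $\mathcal P_K$ is the complete PAG of $\mathcal M$.*

A natural argument would count how often a conditional variance can shrink by the factor $1-c^2$. That requires a lower bound on the variance, which we do not have. Our proof instead follows a squared partial correlation, which stays in $[0,1]$ and decreases by at least $c^2/2$ at each step.

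## 4. Consistency in sparse high-dimensional settings

We now observe $n$ independent copies of $\mathbf X$ given $\mathbf S$, and assume that this vector is Gaussian. Section 4.1 gives a finite-sample bound and Section 4.2 gives the main theorem. Section 4.3 shows that the target cannot be improved.

### 4.1. Sample version of OFCI

We use the same tests as [5]. Variables $x$ and $y$ are declared independent given $Z$ when
$$|\operatorname{artanh}\hat\rho_{xy\mid Z}|\le \Phi^{-1}(1-\alpha/2)\,(n-|Z|-3)^{-1/2}.$$
The sample version of OFCI runs Algorithm 3.1 with these tests, and with $K$ replaced by $\min(K,\lfloor n/2\rfloor)$. Its output is denoted by $\hat{\mathcal P}$.

**Theorem 4.1.** *Let the distribution be Gaussian and faithful to $\mathcal M$, and assume (3.1). Suppose that every nonzero partial correlation of order at most $K$ has absolute value at least $c\in(0,1]$. Put $\alpha=2(1-\Phi(c\sqrt n/4))$. Then*
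$$\mathbb P[\hat{\mathcal P}\ne\mathcal P_K]\le 16\,p^{2k+4}\exp(-nc^2/2400)$$
*whenever the right-hand side is less than one.*

### 4.2. Consistency of OFCI

Let the model depend on $n$. We keep three assumptions of [5].

**(A1)** The distribution is faithful to the MAG $\mathcal M_n$.

**(A2)** $p_n=O(n^a)$ for some $0\le a<\infty$.

**(A4)** The distribution is Gaussian.

Their sparsity condition (A3) and correlation condition (A5) are replaced as follows.

**(B3)** Every boundary in $\mathcal M_n$ has size at most $k_n$, where $k_n=O(n^{1-b})$ for some $0<b\le1$.

**(B5)** For some $K_n\ge k_n$, every nonzero partial correlation of order at most $K_n$ has absolute value at least $c_n\in(0,1]$. Here $c_n^{-1}=O(n^d)$ for some $0\le d<b/2$.

**Theorem 4.2.** *Assume (A1), (A2), (B3), (A4) and (B5). Let $\hat{\mathcal P}_n$ be the output of OFCI with parameters $k_n$, $K_n$ and $\alpha_n=2(1-\Phi(c_n\sqrt n/4))$. There is a constant $C>0$ such that*
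$$\mathbb P[\hat{\mathcal P}_n=\mathcal P_{K_n}]\ge1-O\bigl(\exp(-Cn^{1-2d})\bigr).$$
*If $K_n\ge\min\{r_n,\;2k_n+8c_n^{-2}\}$, where $r_n$ is the size of the largest Possible-D-SEP set of oracle FCI, then $\mathcal P_{K_n}$ is the complete PAG of $\mathcal M_n$.*

By (S3), the assumptions of [5, Theorem 4.1] imply ours with $k_n=K_n=q_n$. Those of [5, Theorem 4.2], in which $r_n$ takes the role of $q_n$, imply ours with $k_n=K_n=r_n$. As in [5], the tuning parameters depend on features of the unknown distribution.

**Remark 4.1.** Two families show that the extension is strict.

First, let one standard normal variable have $p_n-1$ children, each equal to it plus independent standard normal noise. Then $q_n=p_n-1$, so neither theorem of [5] applies when $p_n\ge n$. Our assumptions hold with $k_n=K_n=1$ and $c_n=1/3$.

Second, take $L=\lfloor n^d\rfloor$ variables with $1/3<d<1/2$. Let their covariance matrix have diagonal entries $2$, first off-diagonal entries $-1$, and zeros elsewhere. Inverting the submatrix on an interval of length $\ell$ gives the absolute partial correlations
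$$\sqrt{\frac{i(\ell+1-j)}{j(\ell+1-i)}},\qquad 1\le i<j\le\ell .$$
So the distribution is faithful to a bidirected path, and its smallest nonzero absolute partial correlation is $1/L$. Add an independent, fixed, faithful copy of Example 1.

Here $r_n\ge L-1$, so [5, Theorem 4.2] would require $2d<b\le1-d$, which is impossible. RFCI misses marks by Theorem 3.3. Our Theorem 4.2, with bounded $k_n$ and $K_n=p_n$, recovers the complete PAG.

### 4.3. Optimality of the target

Fix $p$, integers $q_0\le K$, and numbers $0<c<M<1$. Let $\Theta$ consist of the pairs $(\mathcal M,\Sigma)$ with the following properties:

- $N(0,\Sigma)$ is faithful to the MAG $\mathcal M$;
- the initial skeleton has degree at most $q_0$;
- every nonzero partial correlation of order at most $K$ has absolute value in $(c,M)$.

For $K=q_0$ these are the assumptions used for RFCI, with strict inequalities. As in (A1), graph and distribution are linked only by faithfulness to the MAG.

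Call an output *compatible* with $\mathcal M$ if it contains every edge of $\mathcal M$, and its tails and arrowheads on those edges agree with $\mathcal M$. Every sound output is compatible.

**Theorem 4.3.** *Fix any sample size. Suppose that, throughout $\Theta$, a procedure returns a compatible graph with probability at least $1-\delta$. Then for every $(\mathcal M,\Sigma)\in\Theta$, it omits any given edge of $\mathcal P_K$ with probability at most $\delta$. It replaces any given circle of $\mathcal P_K$ by a tail or an arrowhead with probability at most $2\delta$.*

Together with Example 2, this shows that the complete PAG cannot be estimated uniformly under the assumptions used for RFCI. Some further condition, such as the higher order in Theorem 3.4, is needed.

## 5. Discussion

In the analyses of FCI and RFCI, one number controls both the order of the tests and the sample size. OFCI separates these roles. The order up to which partial correlations are detectable determines which graph is learned. The sample size bound depends on the size of the boundaries.

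Condition (B5) is a form of strong faithfulness, which is known to be restrictive [12]. It becomes more restrictive as $K_n$ grows, and Theorem 3.4 exploits this. We do not claim that the term $8c^{-2}$ or the numerical constants are sharp. We have counted tests rather than arithmetic operations, and we have not studied OFCI in simulations.

## Appendix: Proofs

### A.1. Graphical lemmas and the proof of Theorem 3.1

**Lemma A.1.** *In an ancestral graph, suppose that a walk between $x$ and $y$ has all its noncolliders outside $Z$ and all its colliders in $A=\operatorname{ant}(\{x,y\}\cup Z)$. Then $Z$ does not separate $x$ and $y$.*

*Proof.* The walk lies in $A$. List its endpoints and noncolliders in order. Consecutive entries are joined by a walk with no noncolliders. Unless the two entries coincide, cutting out loops turns this walk into a path with no noncolliders. The list therefore gives a walk in $\mathcal H[A]^a$ that avoids $Z$. Apply (F1). ∎

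Call a nonadjacent pair $x,y$ *crossed* if neither $\operatorname{bd}(x)$ nor $\operatorname{bd}(y)$ separates it. The next lemma is close to the description of D-sep links in [3].

**Lemma A.2.** *In an ancestral graph:*

1. *$\operatorname{bd}(x)$ separates $x$ from every $y\notin\operatorname{bd}(x)\cup\operatorname{de}(\{x\}\cup\operatorname{sp}(x))$.*
2. *If $x,y$ is crossed, each is a proper descendant of a spouse of the other. In particular, each has a parent and a spouse. Neither has a child or a neighbor in $\operatorname{ant}(\{x,y\})$, so neither is anterior to another vertex of that set.*

*Proof.* (1) Let $v$ be the second vertex on a path from $x$ to $y$. If $v\in\operatorname{bd}(x)$, it is a noncollider and blocks the path.

Otherwise $v$ is a child or a spouse of $x$. Follow the path from $v$ for as long as it is directed forward, ending at $w$. Then $w\ne y$ by assumption. Since $w$ has an arrowhead, the next edge is not undirected, so $w$ is a collider.

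The vertex $w$ is not an ancestor of a neighbor of $x$, since neighbors have no arrowheads. It is not an ancestor of a parent of $x$, since then $v\in\operatorname{an}(x)$. Hence the path is blocked.

(2) By part (1), $y\in\operatorname{de}(\{x\}\cup\operatorname{sp}(x))$ and $x\in\operatorname{de}(\{y\}\cup\operatorname{sp}(y))$. If $y\in\operatorname{de}(x)$, the second relation gives a directed cycle or makes a spouse of $y$ an ancestor of $y$. Thus $y\notin\operatorname{de}(x)$, and symmetrically $x\notin\operatorname{de}(y)$. The first claim follows because $x$ and $y$ are nonadjacent.

Both vertices have arrowheads, so they have no neighbors. A child of either in $\operatorname{ant}(\{x,y\})$ would be an ancestor of $x$ or $y$. This would give a directed cycle or make one of $x,y$ a descendant of the other. ∎

The following adapts Lemmas 3.6 and 3.8 of [7].

**Lemma A.3.** *Under (3.1), $\mathcal M_K$ is a MAG with the same boundaries as $\mathcal M$. The two graphs have the same separations of order at most $K$.*

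*Proof.* Since $K\ge k$, every added edge joins a crossed pair. By Lemma A.2, $\mathcal M_K$ is ancestral. Boundaries, ancestors and anterior sets are unchanged. Thus a path that is m-connecting in $\mathcal M$ remains so in $\mathcal M_K$.

Conversely, take a path that m-connects $x$ and $y$ given $Z$ in $\mathcal M_K$, where $|Z|\le K$. For an added edge $u\leftrightarrow v$ on it, put
$$Z'=(Z\cap\operatorname{ant}(\{u,v\}))\setminus\{u,v\}.$$
Since $|Z'|\le K$, some path m-connects $u$ and $v$ given $Z'$ in $\mathcal M$. This path lies in $\operatorname{ant}(\{u,v\})$. Hence its noncolliders avoid $Z$, and by Lemma A.2 it has arrowheads at both ends. Its colliders are in $\operatorname{an}(Z)$.

Substitute such a path for each added edge. Lemma A.1 applies to the resulting walk, so $Z$ does not separate $x$ and $y$ in $\mathcal M$.

Finally, each nonadjacent pair of $\mathcal M_K$ has a separating set of size at most $K$ in $\mathcal M$, and hence in $\mathcal M_K$. So $\mathcal M_K$ is maximal. ∎

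*Proof of Theorem 3.1.* Part (1) holds by definition.

For (2), it suffices to check the marks of $\mathcal M_K$ on an added edge $x\leftrightarrow y$. By Lemma A.2, $x$ has an arrowhead in $\mathcal M$, so $x\notin\operatorname{an}(\mathcal G,\mathbf S)$. Also $x\notin\operatorname{ant}(\mathcal M,y)$, so $x\notin\operatorname{an}(\mathcal G,y)$ by (F3). The mark at $y$ is treated in the same way.

For (3), by (F5) a circle is a tail in one MAG equivalent to $\mathcal M_K$ and an arrowhead in another. Apply (F3) and Lemma A.3.

For (4), RFCI uses only tests of order at most $q\le K$. By Lemma A.3, it runs identically on every DAG whose MAG is equivalent to $\mathcal M_K$. By its soundness [5, Theorem 3.2], its deletions and marks are correct for each of these DAGs. Now use (F3) and (F5). ∎

### A.2. Proof of Theorem 3.2

**Lemma A.4.** *Suppose that $Z$ separates $x$ and $y$ in an ancestral graph, and that no set $Z\setminus\{z\}$ with $z\in Z$ does. Then $Z\subseteq A=\operatorname{ant}(\{x,y\})$.*

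*Proof.* Order the vertices so that those without arrowheads come first and ancestors precede descendants. Suppose $Z\setminus A$ is nonempty, and let $z$ be its last element.

Take a path that is m-connecting given $Z\setminus\{z\}$. Since $Z$ blocks it, $z$ is a noncollider on it. As $z\notin A$, it is anterior to a collider. Hence it is anterior to some $z'\in Z\setminus\{z\}$ that has an arrowhead. Then $z'\notin A$, and $z'$ comes after $z$. This is a contradiction. ∎

Part (1) of the next lemma is a version of [3, Lemma 7], for which we give a full proof. Part (3) controls the order of the tests. For undirected graphs, a related property appears in [16].

**Lemma A.5.** *Let $x,y$ be a crossed pair in a MAG $\mathcal H$, and let $A=\operatorname{ant}(\{x,y\})$. Suppose that*
$$\{x,y\}\cup\operatorname{bd}(x)\cup\operatorname{bd}(y)\subseteq U\subseteq A,$$
*and that every nonadjacent pair in $U$ other than $x,y$ is separated by a subset of $U$. Then:*

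1. *$U\setminus\{x,y\}$ separates $x$ and $y$.*
2. *$\mathcal H[U]$ is a MAG with the same separations as $\mathcal H$ among the vertices of $U$.*
3. *If $Z$ separates $x$ and $y$ in $\mathcal H$, so does $Z\cap U$.*

*Proof.* (1) A *link* between distinct $u,v\in U$ is a walk whose noncolliders are outside $U$ and whose colliders are in $\operatorname{ant}(\{u,v\})$. By Lemma A.1, no subset of $U$ separates a linked pair.

A *chain* is a sequence of distinct vertices $x=v_0,\dots,v_t=y$ in $U$, with $t\ge2$, together with links between consecutive vertices. For $0<i<t$, both links ending at $v_i$ must end there with an arrowhead.

Suppose that a path m-connects $x$ and $y$ given $U'=U\setminus\{x,y\}$. It lies in $A$. We first show that it has a collider.

Assume it has none. Its second vertex is then a noncollider outside $U$, so it is not a parent of $x$. By Lemma A.2, it is a spouse of $x$. The rest of the path must be directed toward $y$. Its last interior vertex is therefore a noncollider in $\operatorname{pa}(y)\subseteq U'$, a contradiction.

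At each collider outside $U'$, insert a shortest directed path to $U'$, followed by its reverse. These detours avoid $x$ and $y$, which have no children in $A$. On the resulting walk, the colliders are exactly the interior occurrences of vertices of $U$. Split the walk at the colliders, and discard the portions between repeated occurrences of the same collider. This gives a chain.

Choose a chain with $t$ minimal. Suppose $t=2$. As $v_1\in A$, we may assume by symmetry that $v_1\in\operatorname{ant}(y)$. The link from $v_1$ to $y$ then lies in $\operatorname{ant}(y)$. Its last edge therefore has a tail at a vertex of $\operatorname{bd}(y)\subseteq U$. This is impossible at an interior position of a link. It is also impossible at the endpoint $v_1$, where the link has an arrowhead. Hence $t\ge3$.

If $v_i\in\operatorname{ant}(\{v_{i-1},v_{i+1}\})$ for some $0<i<t$, the two links at $v_i$ combine into one link. This contradicts minimality, so no such $i$ exists.

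Each consecutive pair in the chain is linked and differs from $x,y$. By hypothesis, it is adjacent in $\mathcal H$. By the preceding paragraph, these edges have arrowheads at $v_1,\dots,v_{t-1}$. Thus $x$ and $y$ are adjacent in $\mathcal H[A]^a$. By (F1) they cannot be separated, contradicting maximality.

(2) Every nonadjacent pair in $U$ is now separated within $U$. So the MAG in (F2) has the same adjacencies and marks as $\mathcal H[U]$.

(3) By (F1), we may assume $Z\subseteq A$. Suppose that $u,v\in U$ are joined in $\mathcal H[A]^a$ by a path with interior outside $U$. Since $\operatorname{ant}(U)=A$, the set $U\setminus\{u,v\}$ does not separate them in $\mathcal H$. By (2), it does not separate them in $\mathcal H[U]$. By (F1), they are adjacent in $\mathcal H[U]^a$, and hence in $\mathcal H[A]^a$.

We can therefore delete all vertices outside $U$ from any path between $x$ and $y$ in $\mathcal H[A]^a$, and still have a path. The shortened path meets $Z$, so the original path meets $Z\cap U$. Apply (F1). ∎

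*Proof of Theorem 3.2.* Put $\mathcal H=\mathcal M_K$. Every test has order at most $K$, so by Lemma A.3 its answer agrees with $\mathcal H$. Thus no edge of $\mathcal H$ is deleted. By (S1) and Lemma A.4, each stored set lies in the anterior set of its pair.

Suppose that Step 2 ends with edges that are not in $\mathcal H$. By (S3), each of them joins a crossed pair. Choose such an edge $xy$ with $A=\operatorname{ant}(\{x,y\})$ as small as possible.

By Lemma A.2, the anterior set of any other pair in $A$ omits $x$ or $y$, and so is smaller than $A$. Hence $xy$ is the only extra edge within $A$.

The last pass considered $B_x=\operatorname{bd}(x)$ and $B_y=\operatorname{bd}(y)$. The resulting set $U$ lies in $A$ and satisfies the hypotheses of Lemma A.5. By parts (1) and (2) of that lemma, Step 2(b) received the skeleton of $\mathcal H[U]$ together with correct separating sets. It therefore constructed a MAG equivalent to $\mathcal H[U]$.

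The pair $x,y$ has a separating set of size at most $K$ in $\mathcal H$. By part (3), it has one within $U$. So the set found in Step 2(b) has size at most $K$ and separates the pair in $\mathcal H$. The edge would have been deleted, a contradiction. Step 3 now returns $\mathcal P_K$ by (F5).

It remains to count. Step 1 uses at most $p^{k+2}$ tests. At most $m$ passes of Step 2 contain a test. In each pass there are at most $m$ edges, and at most $\min(2^\Delta,p^k)$ choices for each of $B_x$ and $B_y$. Each deletion needs at most $\min(K,p)^2$ tests for pruning. Both bounds follow, using $m\le p^2/2$. ∎

### A.3. Proof of Theorem 3.3

*The initial skeleton.* The graph is ancestral. Only $x$ and $y$ have both a spouse and a proper ancestor that has a spouse. By Lemma A.2, no other pair is crossed.

By (F1), $\{u,v,z\}$ separates $y$ from $x$, and also $y$ from $h$. In particular, the graph is a MAG. The paths
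$$x\leftrightarrow u\to y,\qquad x\leftarrow v\leftrightarrow y,\qquad x\leftrightarrow u\leftarrow z\to v\leftrightarrow y$$
show that every set separating $x$ and $y$ contains $\{u,v,z\}$. The paths
$$h\leftarrow u\to y,\qquad h\leftarrow v\leftrightarrow y,\qquad h\leftarrow z\to v\leftrightarrow y$$
show the same for $h$ and $y$. By (S1) and (S3), $\operatorname{sepset}(h,y)=\{u,v,z\}$.

The edges $zx$ and $zy$ are deleted by level 1, so $xy$ is never deleted. Thus $\mathcal C_1$ is the skeleton of $\mathcal M$ together with $xy$.

*RFCI retains $xy$.* No other edge of $\mathcal C_1$ can be deleted. To delete $xy$, RFCI needs an unshielded triple or a discriminating path through this edge whose endpoints satisfy $\{u,v,z\}\subseteq\operatorname{sepset}(s,s')$.

The proper descendants of $u$ are $y,h$, and those of $v$ are $x,g,h$. By (S1), either $\{s,s'\}=\{y,g\}$ or $h$ is an endpoint. The first case is excluded because $\operatorname{bd}(g)=\{x\}$ separates $g$ and $y$, so their stored set has size at most one.

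So $h$ is an endpoint. It is adjacent to neither $x$ nor $y$, which excludes an unshielded triple. It also excludes a discriminating path ending at $h$, since only the first vertex of such a path is nonadjacent to $h$. A discriminating path starting at $h$ needs an arrowhead at the second vertex on its first edge. That arrowhead would be invalid, since all vertices adjacent to $h$ are its parents. Hence $xy$ is retained.

*RFCI places no arrowhead at any $w_i$.* Consider the first such arrowhead, recalling that RFCI places only valid marks. Only the v-structure rule and (R1)–(R4) create arrowheads.

- The only valid collider at any $w_i$ is on $\langle x,w_0,y\rangle$, and this triple is shielded.
- Rule (R1) directs an edge out of a vertex that already has an arrowhead. It would have to produce $x\to w_0$ or $y\to w_0$, both of which are invalid.
- Rules (R2) and (R3) require an earlier arrowhead at the same vertex.
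- Rule (R4) acts on a triangle containing a directed edge. The only triangle containing any $w_i$ is $\{x,w_0,y\}$, and none of these vertices is an ancestor of another.

So there is no first arrowhead.

*The directions follow from the tests.* Let $\mathcal M'$ be a MAG that gives the same answers during the skeleton search. An edge of $\mathcal C_1$ that is absent from $\mathcal M'$ joins a crossed pair of $\mathcal M'$, by (S3). Each of its endpoints then has two other edges in $\mathcal M'$, both with arrowheads at that endpoint.

The vertices $g,w_1,\dots,w_t$ have degree at most two in $\mathcal C_1$, so all their edges are in $\mathcal M'$. If $w_0x$ or $w_0y$ were absent, then $w_0$ would be a collider between $w_1$ and one of $x,y$. This is impossible, because $w_0$ belongs to both $\operatorname{sepset}(w_1,x)$ and $\operatorname{sepset}(w_1,y)$.

Hence $\langle h,g,x,w_0,y\rangle$ is a path in $\mathcal M'$. Its vertices $g$ and $x$ are noncolliders, since $g\in\operatorname{sepset}(h,x)$ and $x\in\operatorname{sepset}(g,w_0)$. The path is blocked by $\{u,v,z\}$, so $w_0$ is a collider.

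Every interior vertex of $\langle x,w_0,\dots,w_t\rangle$ belongs to the stored set of the two vertices next to it, and so is a noncollider. Starting from the arrowhead at $w_0$, we obtain $w_0\to\cdots\to w_t$.

By (S2) and Lemma A.3, this applies to every MAG equivalent to $\mathcal M_q$. So these edges are directed in $\mathcal P_q$. ∎

### A.4. Proof of Theorem 3.4

The *concentration graph* $\Gamma$ of a Gaussian vector joins the pairs with a nonzero entry in the inverse covariance matrix. We use three standard facts.

- $\Gamma$ is connected exactly when the vector does not split into independent parts.
- Conditioning on variables deletes them from $\Gamma$.
- Suppose $\Gamma$ is connected and $D$ is a nonempty union of components of $\Gamma-s$. Given $s$, the set $D$ is independent of the remaining variables. The marginal on $D\cup\{s\}$ has the connected concentration graph $\Gamma[D\cup\{s\}]$. In particular, some member of $D$ is correlated with $s$.

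**Lemma A.6.** *Suppose $\Gamma$ is connected and $s$ is a vertex. The other vertices can be ordered as $v_1,\dots,v_\ell$ so that $\rho_{sv_i\mid v_1,\dots,v_{i-1}}\ne0$ for every $i$.*

*Proof.* Among the other vertices correlated with $s$, choose $v_1$ at maximum distance from $s$ in $\Gamma$. Suppose $\Gamma-v_1$ has a component $D$ that does not contain $s$. Some $w\in D$ is correlated with $v_1$. Conditional independence gives $\rho_{sw}=\rho_{sv_1}\rho_{v_1w}\ne0$. But $w$ is farther from $s$ than $v_1$, a contradiction.

Thus $\Gamma-v_1$ is connected. Condition on $v_1$ and use induction. ∎

**Lemma A.7.** *Suppose $\Gamma$ is connected and every nonzero partial correlation, of any order, has absolute value at least $c$. Let $N=\lceil4c^{-2}\rceil$. Then every set of at least $N$ vertices induces a connected subgraph of $\Gamma$.*

*Proof.* First suppose that $\Gamma$ has a cut vertex $s$. Split the components of $\Gamma-s$ into two nonempty groups, with unions $D$ and $E$. Choose $w\in E$ correlated with $s$.

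Apply Lemma A.6 to the marginal on $D\cup\{s\}$. This gives an ordering $v_1,\dots,v_\ell$ of $D$. Put
$$Z_i=\{v_1,\dots,v_i\},\qquad T_i=1/\operatorname{Var}(s\mid Z_i),\qquad 0\le i\le\ell .$$
The sequence $T_i$ is strictly increasing.

We can write $w=\beta s+\varepsilon$, where $\beta\ne0$ and $\varepsilon$ is independent of $(s,D)$. Let $\tau=\beta^2/\operatorname{Var}(\varepsilon)$. Then
$$R_i:=\rho^2_{sw\mid Z_i}=\frac{\tau}{T_i+\tau}$$
is strictly decreasing and lies in $(0,1)$. Moreover,
$$\operatorname{Var}(s\mid Z_i,w)=\frac{R_i}{\tau},\qquad \operatorname{Var}(w\mid Z_i)=\frac{\operatorname{Var}(\varepsilon)}{1-R_i}.$$
A squared partial correlation is the relative decrease of a conditional variance. Therefore
$$\rho^2_{sv_i\mid Z_{i-1},w}=\frac{R_{i-1}-R_i}{R_{i-1}},\qquad \rho^2_{wv_i\mid Z_{i-1}}=\frac{R_{i-1}-R_i}{1-R_i}.$$
Both quantities are nonzero, so both are at least $c^2$. Clearing denominators and adding gives
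$$2(R_{i-1}-R_i)\ge c^2(1+R_{i-1}-R_i)>c^2 .$$
Summing over $i$ yields $|D|<2c^{-2}$. Symmetrically, $|E|<2c^{-2}$. Hence $\Gamma$ has at most $N$ vertices.

Conditional distributions inherit the bound on partial correlations. So no connected induced subgraph with more than $N$ vertices has a cut vertex. Starting from $\Gamma$, we may therefore delete vertices in any order until $N$ remain, without losing connectivity. ∎

*Proof of Theorem 3.4.* A nonadjacent pair that is not crossed has a separating set of size at most $k$. Let $x,y$ be crossed, so that $\operatorname{bd}(x)=\operatorname{pa}(x)$. With $N=\lceil4c^{-2}\rceil$, we claim that
$$|\operatorname{ant}(x)|\le k+N-1. \tag{A.1}$$

Suppose not. The set $\operatorname{ant}(x)$ is connected in the skeleton. So we can enlarge $\{x\}\cup\operatorname{pa}(x)$ to a connected set $V\subseteq\operatorname{ant}(x)$ of size $|\operatorname{pa}(x)|+N$.

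Adjacent vertices are correlated, by faithfulness. Hence the marginal on $V$ has a connected concentration graph. Its partial correlations have order at most $k+N-2\le K$, so Lemma A.7 applies. It shows that $V\setminus\operatorname{pa}(x)$ induces a connected subgraph.

On the other hand, since $\mathcal M$ is ancestral, $\operatorname{ant}(x)\setminus\{x\}$ is disjoint from $\operatorname{de}(\{x\}\cup\operatorname{sp}(x))$. By Lemma A.2 and Gaussianity, $x$ is independent of the rest of $V$ given $\operatorname{pa}(x)$. So $x$ is isolated in the subgraph on $V\setminus\operatorname{pa}(x)$, which has $N\ge4$ vertices. This contradiction proves (A.1).

The same bound holds for $y$. By (F1), the set $\operatorname{ant}(\{x,y\})\setminus\{x,y\}$ separates the pair. Its size is at most $2(k+N-2)\le2k+8c^{-2}\le K$. Hence $\mathcal M_K=\mathcal M$. ∎

### A.5. Proofs of Theorems 4.1 and 4.2

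As in [5, 6], we combine a bound for one test with a union bound. The union is taken only over the tests of the oracle run.

*Proof of Theorem 4.1.* If the stated bound is less than one, then $n>2400(2k+4)c^{-2}\log2$. In particular, $n\ge12$ and $\lfloor n/2\rfloor\ge2k+8c^{-2}$.

If $K>\lfloor n/2\rfloor$, Theorem 3.4 shows that $\mathcal P_K$ and $\mathcal P_{\lfloor n/2\rfloor}$ both equal the complete PAG. We may therefore assume $K\le n/2$.

Fix a test of order $\ell\le K$, with true partial correlation $\rho$. The $2\times2$ matrix of residual sums of squares and products is Wishart with $\nu=n-1-\ell\ge n/3$ degrees of freedom. Divide it by $\nu$ and standardize by the true conditional variances, obtaining $(S_{ij})$. Each of
$$S_{11},\qquad S_{22},\qquad S_\pm=\frac{S_{11}+S_{22}\pm2S_{12}}{2(1\pm\rho)}$$
is distributed as $\chi^2_\nu/\nu$.

Suppose that all four differ from 1 by less than $\eta=c/10$. Since
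$$S_{12}=\tfrac12\{(1+\rho)S_+-(1-\rho)S_-\},$$
we have $|S_{12}-\rho|<\eta$. Also,
$$|\hat\rho-S_{12}|=|\hat\rho|\,\bigl|1-\sqrt{S_{11}S_{22}}\bigr|<\eta .$$
Thus $|\hat\rho-\rho|<c/5$.

The threshold for $|\operatorname{artanh}\hat\rho|$ is $(c/4)\sqrt{n/(n-\ell-3)}$, which lies in $[c/4,c/2]$. The corresponding threshold for $|\hat\rho|$ lies in $[c/5,c/2]$. So the decision is correct, whether $\rho=0$ or $|\rho|\ge c$.

For $0<\eta<1$, we have $\mathbb P[|\chi^2_\nu/\nu-1|\ge\eta]\le2\exp(-\nu\eta^2/8)$; see [14, Chapter 2]. The test therefore errs with probability at most $8\exp(-nc^2/2400)$.

By Theorem 3.2, the oracle run performs a nonrandom list of at most $2p^{2k+4}$ tests. If the sample decides all of them correctly, then by induction the sample run coincides with the oracle run. A union bound completes the proof. ∎

*Proof of Theorem 4.2.* We have
$$(2k_n+4)\log p_n=O(n^{1-b}\log n)=o(n^{1-2d}),$$
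while $nc_n^2$ is at least a positive constant times $n^{1-2d}$. The probability bound follows from Theorem 4.1.

If $K_n\ge2k_n+8c_n^{-2}$, the last claim is Theorem 3.4. Suppose instead that $K_n\ge r_n$. Oracle FCI separates each nonadjacent pair either in its skeleton search or by a subset of a Possible-D-SEP set. These sets contain the adjacency sets, so $q_n\le r_n$. By (S2), every separating set found has size at most $r_n$. Definition 3.1 therefore adds no edge. ∎

### A.6. Proof of Theorem 4.3

Fix $(\mathcal M,\Sigma)\in\Theta$. By (S3), condition (3.1) holds with $k=q_0$. Put $\mathcal H=\mathcal M_K$. Every separation in $\mathcal H$ holds in $\mathcal M$, so $N(0,\Sigma)$ is Markov to $\mathcal H$. Hence $\Sigma$ is covered by the parametrization (F4) for $\mathcal H$.

Some Gaussian distribution is faithful to $\mathcal H$. To obtain one, take a faithful linear Gaussian model [10] on a DAG given by (F3), and then marginalize and condition.

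Consequently, the partial covariance of each m-connected triple is a rational function of the parameters that is not identically zero. There are finitely many triples, so the faithful parameters are dense. Choose matrices $\Sigma_j\to\Sigma$ that are faithful to $\mathcal H$.

Let $\mathcal H'$ be any MAG equivalent to $\mathcal H$. Each $\Sigma_j$ is also faithful to $\mathcal H'$. By Lemma A.3, $\Sigma_j$ and $\Sigma$ have the same zero partial correlations of order at most $K$. By (S2), they have the same initial skeleton. By continuity, for large $j$ the nonzero partial correlations of these orders have absolute values in $(c,M)$. Thus $(\mathcal H',\Sigma_j)\in\Theta$ for large $j$.

The sample size is fixed, so the law of the sample under $\Sigma_j$ converges in total variation to its law under $\Sigma$. Therefore, also under $\Sigma$, the output is incompatible with $\mathcal H'$ with probability at most $\delta$.

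Omitting an edge of $\mathcal P_K$ is incompatible with $\mathcal H$, which gives the first claim. At a circle of $\mathcal P_K$, a tail is incompatible with one member of the class and an arrowhead with another, by (F5). Adding the two probabilities gives the second claim. ∎
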